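# Constraint Matrices as Codes: Limits of Identifiability and Stability in Constrained Latent Class Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu and Dunson derive the identifiability of Bayesian Pyramids from that of constrained latent class models, in which a binary matrix records the classes that share a baseline distribution on each variable. Their condition on this matrix admits at most $2^{p/3}$ classes for $p$ variables. We study how far this can be improved. Among models whose matrix corrects one asymmetric error and satisfies a sparsity condition, we prove that the number of classes, the matrix and all parameters are strictly identifiable. This family reaches $(1/2-o(1))2^p/p$ classes. No matrix with $2^{p+1}/(p+1)$ classes gives strict identifiability, even if it is known. Against unconstrained alternatives, local identifiability holds at every parameter exactly when the columns are at Hamming distance at least three. If the columns form a linear code, global identifiability holds exactly when every nonzero subcode of dimension $r$ involves at least $2r+1$ variables. Finally, for binary variables and distinct columns, we determine the worst-case condition number of the Khatri–Rao product up to constants in the exponent. With a small fixed gap from the baseline it can be $p^{\Theta(p)}$.

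## 1 Introduction

Latent class models describe categorical data from surveys, tests and biological sequences as a mixture of subpopulations, within each of which the variables are independent. The fitted subpopulations can be interpreted only if the observed distribution determines them. Without constraints this fails at some parameter values (Gyllenberg et al., 1994), although it holds generically when there are enough variables (Allman et al., 2009). Scientific constraints confine the parameters to a null set, so they call for a separate analysis.

Gu and Dunson (2023), abbreviated GD below, give such an analysis for the constrained latent class model (CLCM). A binary $p\times H$ matrix $\mathbf S$ specifies which of $H$ classes depart from a baseline on each of $p$ variables. GD's Proposition 2 shows that distinct columns make the class distributions linearly independent. Their Corollary 1 combines this with the theorem of Kruskal (1977): the model is strictly identifiable if the rows split into three blocks, each with distinct columns. This forces $H\le2^{p/3}$. Their Theorem 1 replaces the third block by a condition on the parameters, and still forces $H\le2^{(p-1)/2}$.

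We ask how many classes a constraint matrix can identify at *every* parameter value. Reading its columns as the words of a code gives three answers, depending on the alternatives that must be excluded.

| Alternatives | Matrices covered | Exact criterion | Largest $H$ |
|---|---|---|---|
| CLCMs meeting the same conditions | Those with sparsity condition (B) | One asymmetric error is correctable | $\Theta(2^p/p)$ |
| Nearby unconstrained $H$-class models | All | Hamming distance at least 3 | $\Theta(2^p/p)$ |
| All models with at most $H$ classes | Linear codes | Subcodes of dimension $r\ge1$ have support at least $2r+1$ | $2^{\lfloor(p-1)/2\rfloor}$ |

In the first row the matrix, the baselines and the number of classes are all unknown. The class count is within a factor $4+o(1)$ of a bound that applies to every constraint matrix. This result restricts the alternatives, whereas GD's proof allows any $H$-class model. The third row works in GD's setting. It shows that, for linear codes, the square-root limit of Kruskal's method is a property of the model. The obstruction is a second latent structure supported on the dual code.

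We also give a sharp quantitative form of GD's Proposition 2. Under its hypothesis, estimating the class proportions can require $p^{\Theta(p)}$ observations of a table with only $2^p$ cells. This happens even when all conditional probabilities are known and every departure from the baseline exceeds a fixed constant.

The paper is arranged as follows. Section 2 sets up the model and reviews related work. Section 3 gives the identifiability results and Section 4 the stability results. Section 5 discusses their scope. All remaining proofs are in the Supplement.

## 2 Constrained Latent Class Models

### 2.1 The Model and Its Centered Moments

Let $y_j\in[d_j]$, with $d_j\ge2$, for $j\in[p]$. A latent class model (LCM) with $H$ classes has distribution
$$
P_\nu=\sum_{h=1}^H\nu_hP_h,\qquad P_h=\bigotimes_{j=1}^p\lambda_{jh},
$$
where $\nu$ and the $\lambda_{jh}$ are probability vectors with positive entries. The $P_h$ are the columns of the Khatri–Rao product of the conditional probability tables.

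Identify column $h$ of $\mathbf S\in\{0,1\}^{p\times H}$ with the set $S_h=\{j:S_{jh}=1\}$, and call $|S_h|$ its *weight*. An LCM is a CLCM with matrix $\mathbf S$ if there are baseline probability vectors $b_j$ such that
$$
\lambda_{jh}=b_j\ \text{ if }j\notin S_h,\qquad
\lambda_{jh}(c)\ne b_j(c)\ \text{ for every }c\in[d_j]\text{ if }j\in S_h .
$$
These are GD's equality and inequality constraints. If row $j$ has no zero, fix any positive $b_j$ that satisfies them.

GD also fix the sign of $\lambda_{jh}(c)-b_j(c)$ for each $(j,c)$. We call such models *ordered*. None of our positive results needs an ordering. The counterexamples in Section 3 start from *two-valued* models, with $\lambda_{jh}=b_j+S_{jh}v_j$, which can be chosen to respect any admissible ordering.

Choose one category $c_j$ for each variable, and put
$$
z_j=\mathbb 1(y_j=c_j),\qquad \beta_j=b_j(c_j),\qquad x_{jh}=\lambda_{jh}(c_j)-\beta_j,\qquad x_h^A=\prod_{j\in A}x_{jh}.
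$$
Then $x_{jh}\ne0$ exactly when $j\in S_h$. Hence, for $A\subseteq[p]$,
$$
m_A:=\mathbb E\prod_{j\in A}(z_j-\beta_j)=\sum_{h:\,S_h\supseteq A}\nu_h\,x_h^A. \tag{1}
$$
By linearity, (1) also holds for signed combinations of the $P_h$.

**Lemma 2.1** (GD, Proposition 2(a)). *If the columns of $\mathbf S$ are distinct, then $P_1,\dots,P_H$ are linearly independent.*

To see this, take a nontrivial combination and apply (1) with $A$ a largest column that has a nonzero coefficient. Only one term survives.

### 2.2 Three Notions of Identifiability

Models that differ by a permutation of the classes are regarded as equal.

**Definition 2.2.**

(a) A family $\mathcal F$ of matrices with $p$ rows is *strictly identifiable* if any two CLCMs with matrices in $\mathcal F$ and the same distribution have the same $(H,\mathbf S,\lambda,\nu)$.

(b) A matrix $\mathbf S$ *identifies locally* if every CLCM with matrix $\mathbf S$ has a neighborhood in which no other $H$-class LCM has the same distribution.

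(c) A matrix $\mathbf S$ *identifies globally* if every CLCM with matrix $\mathbf S$ is the only LCM with at most $H$ classes that has its distribution.

All three notions concern every parameter value. The case $\mathcal F=\{\mathbf S\}$ in (a) is that of a known matrix.

### 2.3 Connections to Existing Models and Studies

For $H=2^K$ classes with general item parameters, the standard sufficient conditions use at least $2K+1$ binary variables. Examples are those of Xu (2017), the double triangular condition of Lee and Gu (2025), and the generic condition of Zhang et al. (2026). Bowers and Culpepper (2024) treat more general equality constraints through Kruskal's theorem. Lovitz and Petrov (2023) generalize that theorem, and Derksen (2013) shows that its inequality is sharp for arbitrary tensors.

Fewer variables suffice in special submodels. Gu and Xu (2021) identify the DINA model, among DINA models, from about $K+\log_2K$ items; see Lin and Xu (2026) for related Boolean models. Each DINA item has only two parameters. Section 3.1 reaches the same order of classes when every nonzero entry of $\mathbf S$ carries its own parameters. For binary data these models have at least $(1/4-o(1))2^p$ free parameters. Sparse departures from a common baseline are also the premise of the Bayesian factorization of Zhou et al. (2015).

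Several of our tools are borrowed. Centering moments at the parameters of two competing models is a device of Xu (2017). The checksum construction and the packing argument for asymmetric codes are classical (Varshamov and Tenengolts, 1965; Kløve, 1981). Codes of distance three were used to compute generic Jacobian ranks by Catalisano et al. (2005) and Draisma (2008), and Proposition 3.3 carries that idea to every parameter of a CLCM. Our dual models come from the summation formula behind the identity of MacWilliams (1963).

The closest stability results are those of Gordon et al. (2024). They use on the order of $H$ variables, each separating every pair of classes, which forces a separation of at most $1/(H-1)$. Section 4 allows a fixed gap and as few as $\log_2H$ variables. Bounding a triangular inverse by counting paths is familiar from population recovery (Wigderson and Yehudayoff, 2016). The columns in our lower bound form a tower of cubes, a set system studied by Johnson et al. (2015).

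## 3 Identifiability and the Code behind a Constraint Matrix

### 3.1 Strict Identifiability among Constrained Models

We introduce two conditions that involve only $\mathbf S$.

**(A)** For all $g\ne h$, $\max(|S_g\setminus S_h|,\,|S_h\setminus S_g|)\ge2$.

**(B)** There is a nonempty set $\mathcal H$ of columns of maximum weight such that each row has a one in fewer than half of the columns in $\mathcal H$.

Condition (A) says that a column can be recovered after one of its ones is changed to zero. That is, the columns correct one asymmetric error. Condition (B) says that, on each variable, most classes in $\mathcal H$ are at the baseline.

**Theorem 3.1 (Strict Identifiability).**

*(a) The family of all matrices with $p$ rows that satisfy (A) and (B) is strictly identifiable.*

*(b) Suppose $\mathbf S$ satisfies (A) and (B) and all its columns have weight $w$. Then a CLCM with matrix $\mathbf S$ is determined by its distribution among all CLCMs with at most $H$ classes and column weights at most $w$.*

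*(c) If $\mathbf S$ violates (A), then $\{\mathbf S\}$ is not strictly identifiable. There is a continuum of ordered CLCMs with matrix $\mathbf S$, the same baselines and the same distribution.*

Thus (A) is necessary for every matrix, and it is necessary and sufficient under (B). In part (b) the alternative need not satisfy either condition. Every other representation must use more classes or a denser column.

The next result determines how many classes these conditions allow.

**Theorem 3.2 (Optimal Order of the Number of Classes).** *Let $p\ge7$ and $w=\lfloor(p-1)/2\rfloor$.*

*(a) Every matrix in a strictly identifiable family has $H<2^{p+1}/(p+1)$.*

*(b) Some matrix satisfies (A) and (B) and has*
$$
H\ \ge\ \frac1{p+1}\sum_{i=0}^w\binom pi-pw\ =\ \Big(\frac12-o(1)\Big)\frac{2^p}{p}.
$$
*Some matrix satisfies (A) and (B), has constant weight $w$, and has $H\ge\binom pw/(p+1)-pw$.*

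For $p=60$, the length of the DNA sequences analyzed by GD, three blocks allow about $10^6$ classes. Part (b) gives more than $8\times10^{15}$.

### 3.2 Identifiability against Unconstrained Alternatives

We now allow the alternative to be any LCM. The local question has a complete answer.

**Proposition 3.3 (Local Identifiability).** *A matrix $\mathbf S$ identifies locally if and only if any two columns differ in at least three rows.*

By the sphere-packing bound and shortened Hamming codes, the largest such $H$ lies between $2^p/(2p)$ and $2^p/(p+1)$.

Three blocks with distinct columns imply distance three. One might hope that a sufficiently large distance could replace the blocks in the global result as well. The following construction rules this out.

Regard the columns as vectors in $\mathbb F_2^p$. The *support* of a linear code $\mathcal D$ is the set of rows on which some word of $\mathcal D$ is nonzero.

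**Proposition 3.4 (Dual Models).** *Suppose the columns of $\mathbf S$ include a nonzero linear code $\mathcal D$ with $|\operatorname{supp}\mathcal D|\le2\dim\mathcal D$. Then $\mathbf S$ does not identify globally. If the columns are exactly the words of a self-dual code, two ordered CLCMs with this same matrix have the same distribution and no class in common.*

**Example 1.** Let the columns be the 4096 words of the extended Golay code. Then $p=24$, and any two classes differ on at least eight variables. The following models for binary data have the same distribution.

| | Success probability if $S_{jh}=0$ | Success probability if $S_{jh}=1$ | $\nu_h$ proportional to |
|---|---|---|---|
| First model | $1/2$ | $3/4$ | $3^{-\lvert S_h\rvert}$ |
| Second model | $3/8$ | $9/16$ | $2^{\lvert S_h\rvert}$ |

Both are locally identifiable. The same table works for every self-dual code, and for infinitely many $p$ these include codes of distance at least $p/10$ (MacWilliams et al., 1972). In particular, (B) cannot be dropped from Theorem 3.1, even for a known matrix and ordered models.

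For linear codes, duality is the only obstruction.

**Theorem 3.5 (Global Identifiability).** *Let the columns of $\mathbf S$ be the $2^K$ words of a linear code $\mathcal C$, with $K\ge1$. Then $\mathbf S$ identifies globally if and only if*
$$
|\operatorname{supp}\mathcal D|\ \ge\ 2\dim\mathcal D+1\quad\text{for every nonzero linear subcode }\mathcal D\subseteq\mathcal C. \tag{2}
$$
*For $p\ge3$, the largest number of classes among such globally identifying matrices is exactly $2^{\lfloor(p-1)/2\rfloor}$.*

In the terminology of Wei (1991), condition (2) says that the $r$th generalized Hamming weight is at least $2r+1$ for every $r\in[K]$. Its case $r=1$ is the local criterion.

**Example 2.** Take the 1024 words of weight at most seven in the Hamming code of length 15. They have distance three. The cyclic shifts of a word of weight seven verify (B). So this matrix belongs to the family of Theorem 3.1 and identifies locally, while three blocks allow only 32 classes. It also contains a subcode of dimension four supported on seven rows. It therefore does not identify globally, which shows that Theorem 3.1 needs some restriction on the alternatives.

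## 4 Stability of the Khatri–Rao Product

Lemma 2.1 is the algebraic basis of GD's theory, and it says nothing about how close to dependent the classes can be. In this section the variables are binary. A CLCM has *gap* $\delta$ if $|x_{jh}|\ge\delta$ whenever $j\in S_h$. Define the condition number
$$
\kappa(\lambda)=\sup_{\nu\ne\bar\nu}\frac{\|\nu-\bar\nu\|_1}{\|P_\nu-P_{\bar\nu}\|_1}.
$$
Let $\kappa^*(p,H,\delta)$ be its supremum over CLCMs with $p$ variables, between 2 and $H$ classes, distinct columns and gap $\delta$.

**Theorem 4.1 (Worst-Case Conditioning).** *Let $2\le H\le2^p$ and $0<\delta\le10^{-3}$. Put $q=\min(p,H)$ and $k=\lceil\log_2(2+H/p)\rceil$. Then*
$$
\Big(\frac{k}{270\,\delta}\Big)^{q/2}-1\ \le\ \kappa^*(p,H,\delta)\ \le\ \frac{(16k)^{3q}}{\delta^{q}}.
$$
*Hence $\kappa^*=(k/\delta)^{\Theta(q)}$, with absolute constants. The lower bound holds for an ordered model with all success probabilities in $[1/4,3/4]$.*

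**Corollary 4.2 (Sample Size).** *In the setting of Theorem 4.1, suppose $\lambda$ is known. The worst-case sample size needed to ensure $\|\hat\nu-\nu\|_1<1/2$ with probability at least $2/3$ is $(k/\delta)^{\Theta(q)}$.*

For fixed $\delta$, this cost is exponential in $H$ when $p\ge H$, and it is $p^{\Theta(p)}$ when $H=2^p$. The factorial growth comes from the freedom of the nonbaseline entries. A two-valued model with all $2^p$ columns, such as one block of pure children in a Bayesian Pyramid, is a Kronecker product and has $\kappa\le(2/\delta)^p$.

**Remark 1.** The lower bound concerns one block with distinct columns. For three blocks, the usual binomial-mixture example matches the upper bound when $\delta\le p^{-2}$ and $p\ge6$.

To see this, take $m=\min(H,\lfloor p/3\rfloor)$ classes, and give class $h$ success probability $1/4+h\delta$ on every variable. Use each of these $m$ values as the baseline of three variables, and use $1/4$ for the rest. This unordered CLCM has three blocks with distinct columns. The $s$th derivative of $\theta\mapsto\mathrm{Bernoulli}(\theta)^{\otimes p}$ has norm at most $(2p)^s$. So the finite difference of order $m-1$ gives $\kappa\ge(p\delta)^{-(m-1)}=\delta^{-\Omega(q)}$.

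## 5 Discussion

A constraint matrix can strictly identify on the order of $2^p/p$ classes and no more. We attain this order when the alternatives obey conditions (A) and (B). When the alternatives are unconstrained, the same order is attainable locally, but linear codes stop at the square-root bound globally. With a small fixed gap, distinct columns alone can still leave the class proportions factorially hard to estimate.

These results concern the constrained latent class theory behind Bayesian Pyramids. The particular matrices that GD derive from a pyramid's graph have a single heaviest column and violate (B). Theorem 3.1 therefore does not lower the number of pure children in their pyramid theorem.

Two questions remain open. We do not know whether a nonlinear matrix can identify globally with $2^{cp}$ classes for some $c>1/2$ and arbitrarily large $p$. We also do not know whether three blocks and a fixed gap guarantee a condition number polynomial in $H$.

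## Supplement: Technical Proofs

### S.1 Proof of Theorem 3.1

Consider two CLCMs with the same distribution, and mark the second with bars. Let $w$ and $\bar w$ be their maximum column weights. In part (a) we may assume $\bar w\le w$ by symmetry. In part (b) this is a hypothesis.

**Step 1: the baselines agree.** Fix the categories $c_j$, and suppose $J=\{j:\beta_j\ne\bar\beta_j\}$ is nonempty. By (B), the average of $|S_h\cap J|$ over $h\in\mathcal H$ is less than $|J|/2$. Choose $h\in\mathcal H$ with $|S_h\cap J|<|J|/2$, and define
$$
\phi=\prod_{j\in S_h}(z_j-\beta_j)\prod_{j\in J\setminus S_h}(z_j-\bar\beta_j).
$$
In the first model, a class contributes to $\mathbb E\phi$ only if its column contains $S_h$. The columns are distinct and $S_h$ has maximum weight, so
$$
\mathbb E\phi=\nu_h\,x_h^{S_h}\prod_{j\in J\setminus S_h}(\beta_j-\bar\beta_j)\ne0 .
$$
For every $j$ in the symmetric difference $S_h\triangle J$, the corresponding factor of $\phi$ equals $z_j-\bar\beta_j$. A class of the second model therefore contributes only if its column contains $S_h\triangle J$. But
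$$
|S_h\triangle J|=w+|J|-2|S_h\cap J|>w\ge\bar w .
$$
Thus $\mathbb E\phi=0$, a contradiction. The categories were arbitrary, so $b_j=\bar b_j$ for all $j$.

**Step 2: the classes agree.** We show that two equal positive combinations of classes coincide if they have common baselines and both matrices satisfy (A). The proof is by induction on $H+\bar H$.

Let $A$ be a largest column among those of both matrices, say $A=S_h$. By (1), $m_A=\nu_hx_h^A\ne0$. Some column of $\bar{\mathbf S}$ must then contain $A$, and hence equal $A$. Give it the label $h$ as well.

Let $j\in A$, and let $B$ be a column of either matrix that contains $A\setminus\{j\}$. Then $|A\setminus B|\le1$. Also $|B\setminus A|\le1$, because $|B|\le|A|$. Condition (A) forces $B=A$. Consequently
$$
\nu_hx_h^A=\bar\nu_h\bar x_h^A\ne0,\qquad
\nu_hx_h^{A\setminus\{j\}}=\bar\nu_h\bar x_h^{A\setminus\{j\}}\ne0 .
$$
Division gives $x_{jh}=\bar x_{jh}$ for each $j\in A$, and then $\nu_h=\bar\nu_h$. This holds for every choice of categories, so $P_h=\bar P_h$. Subtract this class from both sides and apply the induction hypothesis. Part (a) follows.

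For part (b), Step 1 and (1) give $m_{S_h}\ne0$ under the second model for every $h$. Its columns have weight at most $w$, so they include each $S_h$. It has at most $H$ columns, so $\bar{\mathbf S}=\mathbf S$ up to permutation. Step 2 now applies.

**Part (c).** Suppose columns $g$ and $h$ violate (A), and take a two-valued model. Let $Q$ be the product distribution whose $j$th factor is $b_j+v_j$ for $j\in S_g\cap S_h$ and $b_j$ otherwise. Write $P_g=Q+D_g$. Here $D_g=0$ if $S_g\subseteq S_h$. Otherwise $D_g$ is linear in the departure $v_i$ at the single element $i$ of $S_g\setminus S_h$. Write $P_h=Q+D_h$ in the same way.

Set $\bar\nu_g=\nu_g+\epsilon$ and $\bar\nu_h=\nu_h-\epsilon$. Multiply the extra departure of class $g$, if there is one, by $\nu_g/\bar\nu_g$. Do the same for class $h$. The two classes still contribute
$$
(\nu_g+\nu_h)Q+\nu_gD_g+\nu_hD_h .
$$
For all small $\epsilon$ this is an ordered CLCM with the same matrix and baselines. ∎

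### S.2 Proof of Theorem 3.2

For $A\subseteq[p]$, let $\mathcal B(A)=\{A\}\cup\{A\setminus\{j\}:j\in A\}$. Condition (A) holds exactly when the families $\mathcal B(S_h)$ are pairwise disjoint.

**Part (a).** Condition (A) is necessary by Theorem 3.1(c). Give each set $B\subseteq[p]$ mass $1/(|B|+1)$. Every $\mathcal B(A)$ has mass at least one. Therefore
$$
H\le\sum_{i=0}^p\binom pi\frac1{i+1}=\frac{2^{p+1}-1}{p+1}.
$$

**Part (b).** Partition the sets of size at most $w$ according to $\sum_{j\in A}j$ modulo $p+1$. Two distinct sets that violate (A) differ by adding, deleting or exchanging one element. Each of these operations changes the sum modulo $p+1$. So every part satisfies (A). Let $\mathcal V$ be a largest part.

We next construct $p$ columns that ensure (B). Identify $[p]$ with $\mathbb Z_p$, and let $E=\{0,1,\dots,w-2,w\}$. This set has size $w\ge3$. The difference $E\setminus(E+1)$ contains $0$ and $w$. For $2\le s\le p/2$, the difference $E\setminus(E+s)$ contains $0$ and $1$, because $w<p-s<p-s+1<p$. Thus the $p$ shifts of $E$ are distinct and satisfy (A). Each element lies in exactly $w<p/2$ of them.

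Delete from $\mathcal V$ every $A$ for which $\mathcal B(A)$ meets some $\mathcal B(E+s)$. Since the families $\mathcal B(A)$ are disjoint, at most $p(w+1)$ sets are deleted. Now add the $p$ shifts. The resulting matrix satisfies (A) and (B) and has at least $|\mathcal V|-pw$ columns.

Starting from the sets of size exactly $w$ gives the constant-weight statement. ∎

### S.3 Proof of Proposition 3.3

Suppose the distance is at least three, and first let the variables be binary. Form $P_h^{(j)}$ from $P_h$ by moving its $j$th factor to the baseline if $j\in S_h$, and off the baseline otherwise.

Consider the derivatives of $P_\nu$ with respect to $\nu_h$ and the $p$ success probabilities of class $h$. They span the same space as $P_h,P_h^{(1)},\dots,P_h^{(p)}$. These distributions are classes with columns $S_h$ and $S_h\triangle\{j\}$. All $H(p+1)$ such columns are distinct, by the distance assumption. By Lemma 2.1 the Jacobian has full column rank, so the parametrization is locally injective.

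For general $d_j$, apply this to $(z_1,\dots,z_p)$ for each of the finitely many choices of categories.

Conversely, suppose two columns are at distance at most two. If they violate (A), the construction in Theorem 3.1(c) applies. Otherwise, after exchanging labels, $S_h=S_g\cup\{i,j\}$ with distinct $i,j\notin S_g$. Take a two-valued model and set
$$
\bar\nu_g=\nu_g+\epsilon,\quad \bar\nu_h=\nu_h-\epsilon,\quad
\bar\lambda_{ig}=b_i+\frac{\epsilon}{\bar\nu_g}v_i,\quad
\bar\lambda_{jh}=b_j+\frac{\nu_h}{\bar\nu_h}v_j .
$$
Leave all other parameters unchanged. The two classes agree outside $\{i,j\}$. On these two variables their total contribution is
$$
(\nu_g+\nu_h)\,b_i\otimes b_j+\nu_h\,(v_i\otimes b_j+b_i\otimes v_j+v_i\otimes v_j),
$$
which does not depend on $\epsilon$. ∎

### S.4 Proof of Proposition 3.4

Let $T=\operatorname{supp}\mathcal D$, and let $\mathcal D^\perp$ be the dual of $\mathcal D$ inside $\mathbb F_2^T$. The hypothesis says that $|\mathcal D^\perp|\le|\mathcal D|$. Take a two-valued model with $\nu_h\propto t^{|S_h|}$, where $0<t<1$.

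For $a\in\mathbb F_2^T$,
$$
\mathbb 1(a\in\mathcal D)=\frac1{|\mathcal D^\perp|}\sum_{e\in\mathcal D^\perp}(-1)^{e\cdot a}.
$$
Multiply by $t^{|a|}\bigotimes_{j\in T}(b_j+a_jv_j)$ and sum over $a$. This gives
$$
\sum_{a\in\mathcal D}t^{|a|}\bigotimes_{j\in T}(b_j+a_jv_j)
=\frac1{|\mathcal D^\perp|}\sum_{e\in\mathcal D^\perp}\ \bigotimes_{j\in T}\big\{b_j+(-1)^{e_j}t\,(b_j+v_j)\big\}. \tag{3}
$$
The factor in braces equals
$$
(1+t)\Big(b_j+\frac t{1+t}v_j\Big)\ \text{ if }e_j=0,\qquad
(1-t)\Big(b_j-\frac t{1-t}v_j\Big)\ \text{ if }e_j=1 .
$$
For small $t$, both are positive multiples of positive probability vectors. Neither probability vector equals $b_j$ or $b_j+v_j$.

Tensor (3) with the baselines outside $T$. It then replaces the $|\mathcal D|$ classes in $\mathcal D$ by $|\mathcal D^\perp|$ new classes without changing the distribution. This proves the first claim.

If $\mathcal D$ is self-dual, all its words have even weight, so it contains the all-ones word $\mathbf 1$. Label the new classes by $e+\mathbf 1\in\mathcal D$. They form a two-valued model with matrix $\mathbf S$, baselines $b_j-tv_j/(1-t)$ and departures $2tv_j/(1-t^2)$. These departures have the same signs as $v_j$.

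Example 1 is the case of success probabilities $1/2$ and $3/4$ with $t=1/3$. ∎

### S.5 Proof of Theorem 3.5

Necessity is Proposition 3.4. Assume (2).

**Step 1: two blocks remain after deleting any row.** The base-packing theorem of Edmonds (1965) states that a matroid on $E$ with rank function $\rho$ has two disjoint bases if and only if
$$
|E\setminus F|\ge2\{\rho(E)-\rho(F)\}\quad\text{for all }F\subseteq E .
$$
Fix $j$. Let $E=[p]\setminus\{j\}$, and let $\rho(F)$ be the dimension of the projection of $\mathcal C$ onto $F$. No word has weight one, so $\rho(E)=K$. The subcode vanishing on $F$ has dimension $K-\rho(F)$, and its support lies in $(E\setminus F)\cup\{j\}$. Hence (2) gives the required inequality. It follows that $E$ has a partition $E_1\cup E_2$ with distinct columns on each part.

**Step 2: splitting the mixture.** We show by induction on $|I|$ that, for each nonempty $I\subseteq[H]$, the array $\sum_{h\in I}\nu_hP_h$ has no other representation with at most $|I|$ classes. The case $|I|=1$ is clear. The inductive step uses simultaneous diagonalization (Leurgans et al., 1993).

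Choose a row $j$ that is not constant on $I$, and a category $c$. The numbers $\theta_h=\lambda_{jh}(c)$, $h\in I$, are then not all equal. Let $U$ and $V$ have as columns the distributions of these classes on $E_1$ and $E_2$. Both have full column rank by Lemma 2.1.

Given a second representation, summing over $y_j$ and restricting to $y_j=c$ give, respectively,
$$
M=U\operatorname{diag}(\nu_h)V^\top=\bar U\operatorname{diag}(\bar\nu_h)\bar V^\top,
$$
$$
M_c=U\operatorname{diag}(\nu_h\theta_h)V^\top=\bar U\operatorname{diag}(\bar\nu_h\bar\theta_h)\bar V^\top .
$$
The matrix $M$ has rank $|I|$. So the second representation has exactly $|I|$ classes, and the columns of $U$ and of $\bar U$ are two bases of the column space of $M$.

There is a unique linear map $R$ on this space with $RM=M_c$. It is diagonal in both bases, with eigenvalues $\theta_h$ and $\bar\theta_h$. In particular, the multiplicities agree.

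Apply the spectral projection for an eigenvalue $\theta$ to the $E_1$ coordinates of the full array. This gives
$$
\sum_{h\in I:\,\theta_h=\theta}\nu_hP_h=\sum_{h:\,\bar\theta_h=\theta}\bar\nu_h\bar P_h .
$$
The two sides have the same number of terms, and this number is less than $|I|$. The induction hypothesis applies for each $\theta$, which proves sufficiency.

**Step 3: the extremal size.** Taking $\mathcal D=\mathcal C$ in (2) gives $p\ge2K+1$. For attainment, consider the code
$$
\Big\{\big(a,\ a,\ \textstyle\sum_ia_i\big):a\in\mathbb F_2^K\Big\}.
$$
A subcode of dimension $r\ge1$ involves $s\ge r$ coordinates of $a$. If $s>r$, its support has size at least $2r+2$. If $s=r$, it contains a word for which $a$ is a unit vector, so its support has size $2r+1$. Thus (2) holds. For even $p$, repeat one row. ∎

### S.6 Proof of Theorem 4.1

**Upper bound.** Distinct columns can be separated by at most $H-1$ rows: keep adding a row that splits some group of columns not yet separated. Marginalization does not increase $\ell_1$ distance, so we may work with at most $q$ variables.

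Let $c=\nu-\bar\nu$ and $\epsilon=\|P_\nu-P_{\bar\nu}\|_1$, and define
$$
a_h=|c_h\,x_h^{S_h}|\,\delta^{\,q-|S_h|}\ \ge\ |c_h|\,\delta^q .
$$
Each centered moment of $\sum_hc_hP_h$ is at most $\epsilon$ in absolute value. If $S_g\supseteq S_h$, the gap gives $|x_g^{S_h}|\le|x_g^{S_g}|\,\delta^{|S_h|-|S_g|}$. So (1) with $A=S_h$ yields
$$
a_h\le\epsilon+\sum_{g:\,S_g\supsetneq S_h}a_g .
$$
By downward induction, $a_h$ is at most $\epsilon$ times the number of chains of columns, under inclusion, whose least member is $S_h$. Thus $\kappa\le N\delta^{-q}$, where $N$ is the total number of chains.

To bound $N$, divide the weights $0,\dots,q$ into $s=\lceil(q+1)/k\rceil$ windows of at most $k$ consecutive values. Let window $i$ contain $H_i$ columns.

A nonempty chain within a window is determined by its least member, its greatest member, and the weight at which each element of their difference first appears. This difference has fewer than $k$ elements. Including the empty chain, there are at most $1+H_i^2k^k\le(1+H_i)^2k^k$ possibilities. By the inequality of arithmetic and geometric means,
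$$
N\le(1+H/s)^{2s}k^{ks}.
$$
The assumptions give $2\le k\le q+1$ and $H/q\le2^k$. Hence $ks\le q+k\le3q$ and $1+H/s\le1+k2^k\le4^k$. Therefore $N\le(16k)^{3q}$.

**Lower bound: one cube.** Take $r$ variables with baseline success probability $1/4$. For each $B\subseteq[r]$, let the class $Q_B$ exceed the baseline by $f_{|B|}$ on the variables in $B$, where $f_1,\dots,f_r\in\{\delta,2\delta\}$.

Let $Z$ be the product distribution that exceeds the baseline by $\zeta_j\in\{1/4,1/2\}$ on variable $j$. By Lemma 2.1 the $Q_B$ form a basis, so there is a unique expansion
$$
Z=\sum_{B\subseteq[r]}\gamma_BQ_B. \tag{4}
$$
We show that the $f_i$ and $\zeta_j$ can be chosen to make $|\gamma_\varnothing|$ large.

Put $u_i=1/f_i$, $e_\varnothing=\gamma_\varnothing$, and $e_B=\gamma_Bf_{|B|}^{|B|}$ for $B\ne\varnothing$. Write $\zeta^A=\prod_{j\in A}\zeta_j$. Equation (1) becomes
$$
e_A=\zeta^A-\sum_{B\supsetneq A}e_B\,u_{|B|}^{|B|-|A|}.
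$$
Iterating this equation gives
$$
\gamma_\varnothing=\sum_{\ell\ge0}\ \sum_{\varnothing=B_0\subsetneq\cdots\subsetneq B_\ell}(-1)^\ell\,\zeta^{B_\ell}\prod_{i=1}^{\ell}u_{|B_i|}^{|B_i|-|B_{i-1}|}.
$$
This is a polynomial of degree at most $2r$ in the $2r$ variables $(u,\zeta)$. The monomial $u_1\cdots u_r\,\zeta_1\cdots\zeta_r$ arises exactly from the maximal chains, so its coefficient is $(-1)^rr!$. Every other monomial omits a variable.

Take the difference in each variable between its two allowed values. The steps are $1/(2\delta)$ for each $u_i$ and $1/4$ for each $\zeta_j$. All other monomials vanish under this operation. So a signed sum of $4^r$ values of $\gamma_\varnothing$ has absolute value $r!/(8\delta)^r$. Since $r!\ge(r/e)^r$ and $32e<90$, some choice satisfies
$$
|\gamma_\varnothing|\ge\frac{r!}{(32\delta)^r}\ge\Big(\frac r{90\delta}\Big)^r. \tag{5}
$$

**Lower bound: a tower of cubes.** Use $t$ groups of $r$ variables, and hold any further variables at the baseline. Put $R_i=Z^{\otimes i}\otimes Q_\varnothing^{\otimes(t-i)}$. Take as classes $R_0$ and
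$$
P_{i,B}=Z^{\otimes(i-1)}\otimes Q_B\otimes Q_\varnothing^{\otimes(t-i)},\qquad i\in[t],\ B\ne\varnothing .
$$
These $1+t(2^r-1)$ classes have distinct columns. They form an ordered model with gap $\delta$ and success probabilities in $[1/4,3/4]$. By (4),
$$
R_i=\gamma_\varnothing R_{i-1}+\sum_{B\ne\varnothing}\gamma_BP_{i,B}.
$$
Hence $R_t-R_0$ is a combination of the classes in which $R_0$ has coefficient $\gamma_\varnothing^t-1$. The coefficients sum to zero, so their $\ell_1$ norm is at least $2|\gamma_\varnothing^t-1|$. A small multiple of this coefficient vector is a difference of two positive probability vectors. Since $\|R_t-R_0\|_1\le2$, inequality (5) gives
$$
\kappa\ge\Big(\frac r{90\delta}\Big)^{rt}-1 .
$$

It remains to choose $r$ and $t$.

- If $H\le2p$, then $k=2$. Take $r=1$ and $t=\min(p,H-1)$.
- If $H>2p$, take $r=\lfloor\log_2(H/p)\rfloor$ and $t=\lfloor p/r\rfloor$. Here $1\le r\le p$ and $k\le r+2$.

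In both cases $1+t(2^r-1)\le H$, $q/2\le rt\le p$ and $r\ge k/3$. The stated lower bound follows. ∎

### S.7 Proof of Corollary 4.2

Let $\kappa_-$ and $\kappa_+$ be the lower and upper bounds of Theorem 4.1.

For the upper bound, use the at most $q$ variables selected in S.6. Their empirical distribution from $n$ observations has expected $\ell_1$ error at most $(2^q/n)^{1/2}$. Let $\hat\nu$ minimize the $\ell_1$ distance to this empirical distribution over the closed simplex. Then $\mathbb E\|\hat\nu-\nu\|_1\le2\kappa_+(2^q/n)^{1/2}$. By Markov's inequality, $n\ge144\cdot2^q\kappa_+^2$ suffices.

For the lower bound, normalize the positive and negative parts of the coefficient vector in S.6, and average each with the uniform distribution on the classes. This gives positive vectors $\nu$ and $\bar\nu$ with
$$
\|\nu-\bar\nu\|_1=1,\qquad \|P_\nu-P_{\bar\nu}\|_1\le1/\kappa_- .
$$
A successful estimator distinguishes these two models with probability at least $2/3$ under each. The laws of $n$ observations must then be at total variation distance at least $1/3$. That distance is at most $n/(2\kappa_-)$, so $n\ge2\kappa_-/3$. ∎
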